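# THE MAXIMUM PRINCIPLE AT MINIMAX LEVELS, AND SERRE'S THEOREM FOR LOCALLY CONTROLLABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

*Introduction.*—A multiplier rule is usually satisfied at many points that are not minima. In the classical calculus of variations, topology accounts for these points, since the sublevel sets of the cost can change only at an extremal. From this Serre$^{19}$ deduced that any two points of a closed Riemannian manifold are joined by infinitely many geodesics. We carry this theory over to control problems in which the control set is any compact metric space, the data are only $C^1$ in the state, phase constraints may be present, and abnormal extremals are not excluded.

There are three steps. First we take up the abstract problem of Halkin and Neustadt.$^{11}$ If their convex approximations are locally uniform and the sublevel sets are compact, their multiplier rule holds at every cohomological minimax level, with no constraint qualification (Theorem 1). This applies to optimal control with relaxed controls (Theorem 2).

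Second, we determine the topology that produces such levels. If a system on a connected manifold is locally controllable at every point, its regular (that is, not abnormal) processes between two points have the weak homotopy type of the space of all paths (Theorem 3). No bracket condition, symmetry, or convexity is required.

Third, we extend Serre's theorem (Theorem 4). For such a system on a closed connected manifold, with a positive running cost, any two points are joined by infinitely many relaxed Pontryagin extremals. Every interval of a certain fixed length above the optimal cost contains the cost of one. These extremals may be abnormal, but they can be chosen as limits of normal ones. The theorem also has a version with a phase constraint, and it covers bracket-generating systems with drift induced by transitive actions of compact connected Lie groups.

Vakhrameev$^{22}$ describes Morse and Lusternik–Schnirelmann theories for smooth control systems of constant rank. The homotopy type of the space of trajectories was found by Sarychev$^{17}$ and Ge$^{9}$ for bracket-generating distributions, and by Dominy and Rabitz$^{6}$ and Boarotto and Lerario$^{2}$ for control-affine systems with unbounded controls under bracket conditions. Reference 2 extends Serre's theorem to the latter systems, for energy-type costs and regular values of the endpoint map. Reference 1 admits a generic class of abnormal curves and still obtains normal extremals, which we do not claim to do. Our Assumption is akin to the weak slope of ref. 4. For compactness conditions of Palais–Smale type in optimal control, see ref. 3.

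**1. Problem.**—Let $L$ be a metric space and let $\varphi_{-q},\dots,\varphi_0,\dots,\varphi_m$ be continuous real functions on $L$. Put

$$X=\{z:\ \varphi_i(z)\le 0 \text{ for } i<0,\ \ \varphi_i(z)=0 \text{ for } i>0\},\qquad X_c=\{z\in X:\ \varphi_0(z)\le c\}.$$

We call $\varphi_0$ the cost, and we suppose that every $X_c$ is compact.

By $H^*$ we mean Čech cohomology with coefficients in a field. We use its two continuity properties (ref. 20, chap. 6). A class on a closed subset of a metric space extends to a neighborhood. A class that vanishes on the intersection of a decreasing family of compact pairs vanishes on one of them.

Let $-\infty\le a<b<\infty$ and let $0\ne\xi\in H^*(X_b,X_a)$. By continuity there is a least $c\in(a,b]$ such that $\xi$ is nonzero on $(X_c,X_a)$. We call it the *level* of $\xi$ and denote it by $c(\xi)$. For $a=-\infty$ and $\xi=1$ it is the minimum of the cost. The problem is to find a necessary condition that holds at every level.

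**2. Assumption.**—With each $z_0\in X$ we suppose associated a nonempty convex set $M$ in a real linear space, and real functions $h_i$ on $M$ that are convex for $i\le0$ and linear for $i>0$. They are to have the following property.

For every $m$-simplex $\Delta\subset M$ and every $\epsilon>0$, there are an open neighborhood $N$ of $z_0$ in $X$, a number $\delta_0>0$, and a continuous map $\theta:N\times\Delta\times[0,\delta_0]\to L$ such that

(i) $\theta(z,v,0)=z$;

(ii) $\varphi_i(\theta(z,v,\delta))-\varphi_i(z)-\delta h_i(v)\le\epsilon\delta$ for $i\le0$;

(iii) $|\varphi_i(\theta(z,v,\delta))-\delta h_i(v)|\le\epsilon\delta$ for $i>0$.

This strengthens the hypothesis of ref. 1 by making the variations continuous in $\delta$ and in the point that is varied. Some strengthening is unavoidable (§8).

The point $z_0$ is *stationary* if there are numbers $\alpha_i$, not all zero, such that

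$$\sum_i\alpha_ih_i(v)\ge0\ \text{ for all } v\in M,\qquad \alpha_i\ge0\ \ (i\le0),\qquad \alpha_i\varphi_i(z_0)=0\ \ (i<0).$$

This is the multiplier rule of ref. 1 with the signs reversed. Let $K_c$ be the set of stationary points of cost $c$.

**3. Maximum Principle at Minimax Levels.**—

THEOREM 1. *Under the hypotheses of §§1 and 2, the following hold.*

(α) *For every nonzero $\xi\in H^*(X_b,X_a)$ there is a stationary point of cost $c(\xi)$.*

(β) *If no stationary point has its cost in $(a,b]$, the restriction $H^*(X_b)\to H^*(X_a)$ is an isomorphism.*

(γ) *If $\zeta\in H^*(X_b)$ has positive degree, $\xi\zeta\neq0$, and $c(\xi\zeta)=c(\xi)=c$, then $K_c$ is infinite. Consequently, if some product of $k$ classes of positive degree is nonzero on $X_b$, then $X_b$ contains at least $k+1$ stationary points.*

**4. Proof of the Maximum Principle.**—In ref. 1 the equality constraints are restored by Brouwer's theorem. The solution so obtained need not depend continuously on the point that is varied. We therefore retain all the solutions and use the following fact, which underlies Dold's fixed point transfer.$^{5}$

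LEMMA 1. *Let $(P,Q)$ be a compact metric pair, and let $\Delta\subset\mathbb R^m$ be a simplex with $0$ in its interior. Let $G:P\times\Delta\to\mathbb R^m$ be continuous, with $|G(z,v)-v|<\operatorname{dist}(0,\partial\Delta)$. Let $Z=G^{-1}(0)$, and let $\pi$ be the projection on $P$. Then $\pi^*:H^*(P,Q)\to H^*(Z,Z\cap\pi^{-1}Q)$ is injective.*

*Proof.* We may suppose $m>0$. Let $\xi$ be in the kernel. For small $r>0$, the class $\pi^*\xi$ vanishes on $Z_r=\{|G|\le r\}$ relative to $Z_r\cap\pi^{-1}Q$. It therefore comes from $H^*(P\times\Delta,\ Z_r\cup\pi^{-1}Q)$.

For small $r$, the linear homotopy from $G$ to the projection on $\Delta$ has norm at least $r$ on $P\times\partial\Delta$. If $\iota$ generates $H^m(\Delta,\partial\Delta)$, it follows that $1\times\iota$ comes from $H^m(P\times\Delta,\{|G|\ge r\})$. Since $Z_r$ and $\{|G|\ge r\}$ cover $P\times\Delta$, the product $\xi\times\iota$ of the two classes is zero. Hence $\xi=0$. ∎

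LEMMA 2. *Let $a<c$ and $\xi\in H^*(X_c,X_a)$. Let $P$ be compact, with $X_a\subset P\subset X_c$ and $\xi\ne0$ on $(P,X_a)$. Let $C$ be a compact set of nonstationary points of cost $c$. Then there is a compact set $P'$, with $X_a\subset P'\subset X_c$ and $\xi\neq0$ on $(P',X_a)$, whose points of cost $c$ all belong to $P\setminus C$.*

*Proof.* Fix $z_0\in C$. Let $I$ consist of $0$ and the indices $i<0$ with $\varphi_i(z_0)=0$. Write $h=(h_1,\dots,h_m)$ and $\varphi=(\varphi_1,\dots,\varphi_m)$. The set

$$\{((h_i(v)+r_i)_{i\in I},\ h(v)):\ v\in M,\ r_i>0\}$$

is convex. It has $0$ as an interior point, for otherwise a separating hyperplane would show $z_0$ to be stationary. Thus every small vector of $\mathbb R^m$ is $h(v)$ for some $v\in M$ with $h_i(v)<0$ for all $i\in I$.

We obtain an $m$-simplex $\Delta\subset M$ and an $\epsilon>0$ such that $h_i\le-2\epsilon$ on $\Delta$ for $i\in I$, while $h(\Delta)$ contains a ball about $0$ of radius greater than $m\epsilon$. Identify $\Delta$ with $h(\Delta)$, and take $N,\delta_0,\theta$ from §2. Shrink $N$ and $\delta_0$ so that $N$ misses $X_a$ and the inequalities with $i\notin I$ hold on the range of $\theta$.

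Let $\rho:X_c\to[0,\delta_0]$ be continuous, supported in $N$, and positive at $z_0$. For $0\le s\le1$ put $\Theta_s(z,v)=\theta(z,v,s\rho(z))$, with $\Theta_s(z,v)=z$ outside $N$. Extend $\xi$ to $(O,X_a)$, where $O$ is a neighborhood of $X_c$ in $L$. Fix $s>0$ so small that $\Theta_{s'}$ has its values in $O$ for all $s'\le s$. Define

$$Z=\{(z,v)\in P\times\Delta:\ \varphi(\Theta_s(z,v))=0\},\qquad P_1=\Theta_s(Z).$$

Then $P_1$ is compact and $X_a\subset P_1\subset X_c$. For $(z,v)\in Z$, the point $\Theta_s(z,v)$ equals $z$ if $\rho(z)=0$, and has strictly smaller cost than $z$ if $\rho(z)>0$.

We claim that $\xi\ne0$ on $(P_1,X_a)$. Suppose not. As a map of $(P\times\Delta,X_a\times\Delta)$ into $(O,X_a)$, the map $\Theta_s$ is homotopic to $\pi$. Hence $\pi^*\xi$ vanishes on $(Z,X_a\times\Delta)$, and so on $(Z',X_a\times\Delta)$ for some closed neighborhood $Z'$ of $Z$ in $P\times\Delta$. Since $Z$ contains all points with $\rho=0$, there is an $r>0$ such that $Z'$ contains all points with $\rho\le r$. The continuous map

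$$G(z,v)=v+\frac{\varphi(\Theta_s(z,v))-s\rho(z)v}{s\max(\rho(z),r)}$$

satisfies $|G-v|\le m\epsilon$ by (iii), and its zeros lie in $Z'$. Lemma 1 gives $\xi=0$ on $(P,X_a)$, a contradiction.

Now cover $C$ by finitely many sets $\{\rho_j>0\}$ and apply the corresponding operations in succession. Let $P'$ be the last set obtained. A point of $P'$ of cost $c$ has never been moved. It therefore belongs to $P$, and every $\rho_j$ vanishes at it. ∎

We turn to the theorem. Let $c=c(\xi)$. Let $W$ be any open subset of $X_c$ that contains $K_c$ and misses $X_a$, and let $P=X_c\setminus W$. Then

$$\xi=0\quad\text{on }(P,X_a).\tag{1}$$

Otherwise Lemma 2, with $C=P\cap\{\varphi_0=c\}$, would show $\xi$ to be nonzero on some $(X_{c'},X_a)$ with $c'<c$.

If $K_c$ were empty we could take $W$ empty in (1), which is absurd. This proves (α). Under the hypothesis of (β) it follows that $H^*(X_b,X_a)=0$, and (β) is a consequence of the exact sequence of the pair.

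If $K_c$ is finite, choose $W$ so that $\zeta$ vanishes on $W$. By (1), $\xi$ vanishes, relative to $X_a$, on a neighborhood of the complement of $W$. Hence $\xi\zeta=0$ on $(X_c,X_a)$, which proves the first part of (γ). For the second part, consider the $k+1$ nondecreasing levels of $1,\zeta_1,\zeta_1\zeta_2,\dots$. Either they are distinct, or the first part applies. ∎

**5. Optimal Control.**—Let $\Sigma$ be a smooth manifold of dimension $n\ge1$, with an auxiliary Riemannian distance $d$, and let $U$ be a compact metric space. Let $f(x,u)$ be a vector field and $f^0(x,u)$ a real function. We assume that both are continuous in $(x,u)$ together with their first derivatives in $x$. When a measure on $U$ is written in place of $u$, integration is understood.

A *relaxed process* consists of a duration $T\ge0$, a measurable family $\nu(t)$ of probability measures on $U$, and a solution of $\dot x=f(x,\nu(t))$ on $[0,T]$. It is *ordinary* if the $\nu(t)$ are point masses $u(t)$. Relaxed processes converge if their initial points and durations converge and the measures $dt\otimes\nu(t)$ converge weakly. We use the standard facts that this topology is metrizable, that relaxed controls on a bounded interval form a compact set, and that trajectories depend continuously on them.$^{23}$

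Consider the cost

$$\psi_0(x(0),x(T))+\int_0^Tf^0(x,\nu)\,dt.$$

We impose finitely many endpoint constraints $\psi_i(x(0),x(T))\le0$ or $=0$, and finitely many phase constraints $\max_t g_j(x(t))\le0$. The $g_j$ are $C^1$ on $\Sigma$. The $\psi_i$ are $C^1$ on an open subset of $\Sigma\times\Sigma$, and $L$ is the set of relaxed processes whose ends lie in that subset.

A feasible process is an *extremal* if there are numbers $\alpha_i$ and measures $\mu_j\geq0$, not all zero, and a covector $p(t)$ of bounded variation, with the following properties. The $\alpha_i$ obey the sign and slackness conditions of §2, and $\mu_j$ is carried by $\{t:g_j(x(t))=0\}$. With $\mathcal H=p\cdot f-\alpha_0f^0$, we have in local coordinates

$$dp=-\mathcal H_x(x,p,\nu)\,dt+\sum_j g_j'(x)\,d\mu_j,\qquad (p(0-),-p(T+))=\sum_i\alpha_i\psi_i',\tag{2}$$

$$\max_{u\in U}\mathcal H(x,p,u)=\mathcal H(x,p,\nu)=0\quad\text{a.e.}\tag{3}$$

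The extremal is *normal* if we can take $\alpha_0>0$. By convention, feasible processes of duration zero are counted as extremals.

THEOREM 2. *The Assumption holds for this problem, with data for which every stationary point is an extremal. Hence, if the sets $X_c$ are compact,* (α), (β), *and* (γ) *hold with extremals in place of stationary points.*

*Proof.* At a process of duration zero take $M=\{0\}$ and $h_i=0$.

Let $z_0$ have positive duration. Parametrize it and the neighboring processes by $s=t/T\in[0,1]$, and let $\nu_0$ be its control. Let $M$ consist of the triples $v=(w_0,\tau,\sigma-\nu_0)$, where $w_0\in\mathbb R^n$, $\tau\in C[0,1]$, and $\sigma$ is a relaxed control. For a process $z$ with data $(x_0,T,\nu)$, solve

$$x'=T(1+\delta\tau)\,f(x,(1-\delta)\nu+\delta\sigma),\qquad x(0)=x_0+\delta w_0,$$

the initial condition being read in a fixed chart. Passing to the time $t=T\int_0^s(1+\delta\tau)$, we get a process $\theta(z,v,\delta)$.

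For $v$ in a simplex, $\theta$ is continuous. The derivative $w=\partial x/\partial\delta$ also depends continuously on $(z,v,\delta)$, uniformly in $s$. This follows from continuous dependence, applied to the system together with its variational equation. The same is true of the derivative of the integral cost. At $(z_0,v,0)$ we have

$$w'=T\,[f_x(x,\nu_0)w+\tau f(x,\nu_0)+f(x,\sigma-\nu_0)],\qquad w(0)=w_0,$$

which is linear in $v$.

For the cost and the endpoint constraints, let $h_i(v)$ be the derivative in $\delta$ at $(z_0,v,0)$. Then (ii) and (iii) follow from the mean value theorem. For a phase constraint, take instead the maximum of $g_j'(x(s))w(s)$ over the set where $g_j(x(s))$ is greatest along $z_0$. For $(z,\delta)$ near $(z_0,0)$, the function $g_j$ attains its maximum along $\theta(z,v,\delta)$ at a point $s$ near that set. The mean value theorem at this $s$ gives (ii).

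Suppose that $z_0$ is stationary. By the minimax theorem, each maximum in the multiplier inequality can be replaced by an integral against a probability measure that does not depend on $v$. Multiplying by the corresponding multiplier gives $\mu_j$. Define $p$ by the differential equation and the terminal condition in (2). Integration by parts turns the inequality into

$$\Big(\sum_i\alpha_i\,\partial_1\psi_i-p(0-)\Big)w_0-T\int_0^1[\tau\mathcal H(\nu_0)+\mathcal H(\sigma)-\mathcal H(\nu_0)]\,ds\ \ge\ 0 .$$

Since $w_0$, $\tau$, and $\sigma$ are arbitrary, (2) and (3) follow. ∎

**6. Homotopy Principle.**—In this section and the next, all processes are ordinary and there are no constraints. We give them the finer topology defined by the distance

$$d(x(0),\tilde x(0))+|T-\tilde T|+\int_0^{\min(T,\tilde T)}\operatorname{dist}(u,\tilde u)\,dt .$$

A process is *abnormal* if (3) holds with $\alpha_0=0$ for a nonzero solution of $\dot p=-pf_x(x,u(t))$. Otherwise it is *regular*. We write $\beta\gamma$ for $\beta$ followed by $\gamma$. This operation is continuous, and $\beta\gamma$ is regular if either factor is. Let $\mathcal R(x)$ be the space of regular processes that start at $x$, and let $\mathcal R(x,y)$ consist of those that end at $y$.

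The system is *locally controllable* if, for every point $x$ and every neighborhood $V$ of $x$, the points that can be reached from $x$ without leaving $V$ form a neighborhood of $x$. No bound is placed on the time taken.

THEOREM 3. *Let $\Sigma$ be connected and let the system be locally controllable. Then $\mathcal R(x)$ is weakly contractible, and the endpoint map $\mathcal R(x)\to\Sigma$ is a Serre fibration. For all $x$ and $y$, the map that sends a process to its trajectory, rescaled to $[0,1]$, is a weak homotopy equivalence from $\mathcal R(x,y)$ to the space of all continuous paths from $x$ to $y$.*

The hypothesis passes to open subsets, so the conclusion holds in every connected open subset of $\Sigma$. Conversely, if the conclusion holds in all such subsets, the system is plainly locally controllable.

**7. Proof of the Homotopy Principle.**—We are given no way of steering that depends continuously on the target. Instead we show that a regular process can absorb any excursion, provided that the return journey is built up in small steps.

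LEMMA 3. *Let $\beta(\kappa)$ be a continuous family of regular processes, with $\kappa$ in a compact metric space. There are an $r>0$ and a continuous family $\beta(\kappa;x',y')$ of regular processes from $x'$ to $y'$, defined whenever $x'$ and $y'$ are within $r$ of the ends of $\beta(\kappa)$. It reduces to $\beta(\kappa)$ when $x'$ and $y'$ are those ends.*

*Proof.* Let $u_1,u_2,\dots$ be dense in $U$. Divide the time interval of a process $\beta$ into $2^k$ equal parts, and stretch each part by its own factor $1+\tau'-\tau''$. At each point of division insert the constant controls $u_1,\dots,u_k$, each for its own duration. Collect all these parameters in a vector $\tau$, and let $E(\beta,x',\tau)$ be the point reached from $x'$.

The map $E$ is defined for small $\tau$ of any signs, and its derivatives in $(x',\tau)$ are jointly continuous. For $\tau\ge0$ it gives the end of a process that depends continuously on $(\beta,x',\tau)$. Let $\Lambda=\partial E/\partial\tau$ at $x'=x(0)$, $\tau=0$.

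The convex cones generated by the columns of $\Lambda$ increase with $k$. A covector is nonpositive on all of them exactly when the adjoint solution with that terminal value satisfies (3) with $\alpha_0=0$. Hence $\beta$ is regular if and only if one of these cones is the whole tangent space. This condition is open, so a single $k$ serves for our family.

For each $\kappa$, the kernel of $\Lambda$ contains a vector whose entries all exceed $1$. Since $\Lambda$ has constant rank, a partition of unity gives a continuous choice $e(\kappa)$ of such a vector. Let $\rho$ be the sum of the distances from $x'$ and $y'$ to the ends of $\beta(\kappa)$. For a constant $K$, solve

$$E(\beta(\kappa),\,x',\,K\rho\,e+\Lambda^*w)=y'$$

for $w$ by the implicit function theorem, using the invertibility of $\Lambda\Lambda^*$. Because $\Lambda e=0$, the solution satisfies $|\Lambda^*w|\le C\rho+o(\rho)$ uniformly in $\kappa$, with $C$ independent of $K$. If $K>C$, the vector $\tau=K\rho e+\Lambda^*w$ is nonnegative for small $\rho$, and it vanishes for $\rho=0$. ∎

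The next lemma is proved by the rank argument familiar from the theory of normal reachability.$^{10,\,21}$

LEMMA 4. *Every open neighborhood $V$ of a point $x$ contains a regular loop at $x$ with piecewise constant control. Any two points sufficiently near $x$ can be joined in $V$ by a piecewise constant control.*

*Proof.* Let $V_1$ be an open neighborhood of $x$ whose points can be reached from $x$ in $V$. Consider the processes in $V_1$ that end at $x$ and use finitely many constant controls for positive durations. The initial point is a $C^1$ function of these durations. Choose a process at which the rank of this function is greatest. The nearby initial points then fill a $C^1$ submanifold $S$.

Every $f(\cdot,u)$ is tangent to $S$, since otherwise a short initial piece with control $u$ would raise the rank. By Gronwall's inequality for the distance to $S$, trajectories that start on $S$ remain locally in $S$. Local controllability therefore forces $\dim S=n$.

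Since $S$ is open and lies in $V_1$, approximation shows that some piecewise constant control leads from $x$ into $S$ within $V$. Continuing to $x$, we obtain a loop whose endpoint has rank $n$ with respect to the durations. An adjoint solution satisfying (3) with $\alpha_0=0$ annihilates all these derivatives, so the loop is regular. The last assertion follows on adjusting the durations by the implicit function theorem. ∎

We also need the following construction. Let $\eta$ be a process of duration $T$, with piecewise constant control $u(t)$, that lies in an open ball $B$. Let $\chi\ge0$ be smooth, compactly supported in $B$, and equal to $1$ along $\eta$. For $0\le s\le 1$, let $\Psi_s$ be the flow of $\chi(x)f(x,u(t))$ from time $0$ to time $sT$. It maps $B$ diffeomorphically onto itself, however large $T$ may be.

After a change of time, the orbit of a point $w$ is a process $\eta_s[w]$ of the original system from $w$ to $\Psi_s(w)$. It uses the same control values, for durations given by the integrals of $\chi$ along the orbit. It is thus continuous in $(s,w)$. Moreover $\eta_0[w]$ has duration zero, and $\eta_1[w]=\eta$ when $w$ is the initial point of $\eta$.

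Below, $\simeq$ denotes homotopy through regular processes with fixed ends.

LEMMA 5. *Let $\beta(\kappa)$ be a compact family in $\mathcal R(x,y)$, and let $\gamma$ be any process from $y$ to a point $z$. There is a process $\eta$ from $z$ to $y$ such that $\beta\simeq\beta\gamma\eta$ as families. Dually, if $\ell$ is a regular process starting at $z$, there is an $\eta'$ such that $\ell\simeq\eta'\gamma\ell$.*

*Proof.* Let $\gamma^t$ be the part of $\gamma$ up to time $t$, and let $\gamma(t)$ be its end. Apply Lemma 3 to the family $\beta(\kappa)\gamma^t$. We get an $r>0$ and regular processes $b(\kappa,t;w)$ from $x$ to $w$, defined for $d(w,\gamma(t))<r$.

By Lemma 4 and compactness, there is a subdivision $t_0<\dots<t_k$ of the interval of $\gamma$ with two properties. Each piece of $\gamma$ has diameter less than $r$. Also, writing $y_j=\gamma(t_j)$, there is a process $\eta^j$ from $y_j$ back to $y_{j-1}$, with piecewise constant control, that lies in the ball of radius $r$ about $y_j$.

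As $t$ runs from $t_{j-1}$ to $t_j$, the processes $b(\kappa,t;y_{j-1})$ deform $\beta\gamma^{t_{j-1}}$ into $b(\kappa,t_j;y_{j-1})$. Next apply the preceding construction to $\eta^j$ and this ball, and put $w_s=\Psi_s^{-1}(y_{j-1})$. The processes

$$b(\kappa,t_j;w_s)\ \eta^j_s[w_s],\qquad 0\le s\le1,$$

all end at $y_{j-1}$. Since $w_0=y_{j-1}$ and $w_1=y_j$, they continue the deformation to $\beta\gamma^{t_j}\eta^j$.

Thus $\beta\gamma^{t_{j-1}}\simeq\beta\gamma^{t_j}\eta^j$. Appending the fixed process $\eta^{j-1}\cdots\eta^1$ and using induction, we obtain the first assertion with $\eta=\eta^k\cdots\eta^1$. The second follows because regularity and the conclusions of Lemmas 3 and 4 are unaffected by reversing time. ∎

LEMMA 6. *For any process $\gamma$ from $y$ to $z$, the map $R_\gamma:\beta\mapsto\beta\gamma$ is a weak homotopy equivalence from $\mathcal R(x,y)$ to $\mathcal R(x,z)$.*

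*Proof.* Lemma 5, applied to pairs of points and to spheres, shows that every such map is injective on components and on all homotopy groups.

Let $\beta\in\mathcal R(x,z)$, and let $\ell$ be a regular loop at $z$. By Lemma 5, $\beta\ell\simeq\beta\eta'\gamma\ell$. The injectivity of $R_\ell$ gives $\beta\simeq\beta\eta'\gamma$. So $R_\gamma$ is surjective on components.

Now fix a base point $\beta\in\mathcal R(x,y)$, an integer $k\geq 1$, and a regular loop $\ell$ at $y$. Let $B$ be a small contractible ball about $y$ on which the corrections $\beta(x,w)$ and $\ell(w,y)$ of Lemma 3 are defined. Take a loop $\lambda$ at $y$ in $B$ from Lemma 4, with its flow $\Psi_s$. Define

$$\Gamma(w,s)=\beta(x,w)\ \lambda_s[w]\ \ell(\Psi_s(w),y),\qquad (w,s)\in B\times[0,1].$$

Then $\Gamma(\Psi_s^{-1}(y),s)=a_s\ell$, where $a_s$ is a path in $\mathcal R(x,y)$ from $\beta$ to $\beta\lambda$. Also $\Gamma(y,s)=\beta b_s$, where $b_s$ is a path in $\mathcal R(y,y)$ from $\ell$ to $\lambda\ell$. The paths $a_s\ell$ and $\beta b_s$ are homotopic with fixed ends, since $B\times[0,1]$ is simply connected.

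The maps $R_{b_s}$ form a homotopy from $R_\ell$ to $R_\ell R_\lambda$. If $\#$ denotes change of base point, we have on $\pi_k(\mathcal R(x,y),\beta)$

$$(R_\ell)_*(R_\lambda)_*=(\beta b)_\#(R_\ell)_*=(a\ell)_\#(R_\ell)_*=(R_\ell)_*\,a_\# .$$

By injectivity $(R_\lambda)_*=a_\#$, which is an isomorphism.

Finally, Lemma 5 gives $\lambda\simeq\lambda\gamma\eta$ for some $\eta$. Hence $(R_\eta)_*(R_\gamma)_*(R_\lambda)_*$ is an isomorphism at $\beta$. All three factors are injective, so all are bijective. In particular $(R_\gamma)_*$ is bijective at $\beta\lambda$, which lies in the component of $\beta$. ∎

We can now prove Theorem 3. The sets $\mathcal R(x,y)$ are nonempty, by Lemma 4 and the connectedness of $\Sigma$.

A map is a *Serre microfibration* if every homotopy of a disk in the base, with a given initial lift, can be lifted for a short time. By Lemma 3 the endpoint map has this property. We use a lemma of Weiss:$^{24}$ *a Serre microfibration with weakly contractible fibers is a Serre fibration.* (For the use made of it here, compare ref. 15.)

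Fix $y$, a regular loop $\ell$ at $y$, and a ball $B$ on which $\ell(w,y)$ is defined. Let $\mathcal E\subset\mathcal R(x)$ consist of the processes $\beta$ whose end $w(\beta)$ lies in $B$. Let $\mathcal E'$ consist of the pairs $(\beta,\omega)$, where $\beta\in\mathcal E$ and $\omega$ is a path in $\mathcal R(x,y)$ that starts at $\beta\,\ell(w(\beta),y)$. Consider the map

$$\mathcal E'\to B\times\mathcal R(x,y),\qquad(\beta,\omega)\mapsto(w(\beta),\omega(1)).$$

It is a microfibration: we first lift $\beta$ by Lemma 3, and then extend $\omega$ from three sides of a rectangle to the whole. Its fibers are the homotopy fibers of the maps $R_{\ell(w,y)}$, and these are weakly contractible by Lemma 6. It is therefore a Serre fibration, and so is $\mathcal E'\to B$. Since $\mathcal E$ is a retract of $\mathcal E'$ over $B$, the map $\mathcal E\to B$ is a Serre fibration. This property is local on the base, so it holds for $\mathcal R(x)\to\Sigma$.

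Let $\beta(\kappa)$ be a compact family in $\mathcal R(x)$, with ends $y(\kappa)$. Take $r$ from Lemma 3, and a regular loop $\ell$ at $x$ within distance $r$ of $x$. The regular processes $\ell^t\,\beta(\kappa;\ell(t),y(\kappa))$ deform $\beta$ into $\ell\beta$. Shortening the second factor then deforms the family into the single process $\ell$. Thus $\mathcal R(x)$ is weakly contractible.

The space of all paths starting at $x$ is also a fibration over $\Sigma$ with contractible total space. Comparison of the two homotopy sequences gives the last assertion. ∎

**8. Remarks.**—Theorem 1 is false if the approximations are required only pointwise, as in ref. 1. On the rectangle $|x|\le1$, $|y|\le2$, defined by four inequality constraints, take

$$\varphi_0(x,y)=\frac{y(y^2-x^4)}{y^2+x^4},\qquad\varphi_0(0,0)=0 .$$

Since $|\varphi_0-y|\le x^2$, this function is everywhere differentiable, with gradient $(0,1)$ at the origin. At its other zeros $\partial_y\varphi_0=\pm1$. Since $x\,\partial_x\varphi_0+2y\,\partial_y\varphi_0=2\varphi_0$, the gradient vanishes nowhere. The zeros on the boundary lie in the open vertical sides, so the multiplier rule fails at every point whose cost is near $0$. Nevertheless $X_0$ is connected, while $X_a$ has at least three components for $a<0$ near $0$. Level sets that branch in this way were studied by Elekes.$^{7}$

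Controllability in the large is not enough for Theorem 3, as $\dot x=1$ on the circle shows. If $\Sigma$ is contractible, the fibration of Theorem 3 has a section. Thus local controllability alone then yields a steering control that depends continuously on the target.

Suppose, in Theorem 3, that the negative of each field $f(\cdot,u)$ is again one of the fields. A loop from Lemma 4 followed by its reverse is then a regular loop $\ell$ that contracts, through loops, to the process of duration zero. Appending $\ell$ and using Lemma 6, we see that the space of all processes from $x$ to $y$, abnormal ones included, also has the weak homotopy type of the path space.

**9. Two Applications.**—Let $f^0>0$, and consider the cost $J=\int_0^Tf^0\,dt$ of a relaxed process from $x$ to $y$, with $T$ free. The case $f^0=1$ is the time-optimal problem. We treat two situations.

(I) The state is confined to a compact connected set $D=\{g\le0\}$, where $g$ is $C^1$ and $g'\neq0$ on $\{g=0\}$. The system is locally controllable in the interior of $D$, and some homotopy group of $D$ is infinite. We allow $D=\Sigma$, with no phase constraint; the condition on the homotopy groups is then automatic.

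(II) A compact connected Lie group $G$ acts transitively on $D=\Sigma$, and $f(x,u)=A(u)x$. Here $A$ is a continuous map of $U$ into the Lie algebra of $G$, and its values generate that algebra. Local controllability is not assumed.

Situation (II) includes finite-dimensional quantum systems with drift and bounded controls that satisfy the Lie algebra rank condition.

THEOREM 4. *In either situation, for each interior point $x$ of $D$ there is a number $C$ with the following property. If $y$ is an interior point and $c$ is at least the minimal cost from $x$ to $y$, then some relaxed extremal from $x$ to $y$ has its cost in $(c,c+C]$. If there is no phase constraint, this extremal can be chosen to be a limit of normal extremals issuing from $x$.*

*Proof.* The conditions on the two ends are written as equalities in local coordinates. The sets $X_c$ are compact, since $D$ is compact and $f^0>0$. We use rational coefficients.

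*Step 1.* We show that at least one of the following is true, where all loops are processes in $D$ based at $x$.

(a) Some finite set of loops generates an infinite subsemigroup of $\pi_1(D,x)$.

(b) For some even $k\ge2$, a continuous family of null-homotopic loops, parametrized by $S^k$, represents an element of infinite order in $\pi_{k+1}(D)$.

We need some standard facts of rational homotopy theory.$^{8}$ A simply connected finite complex has finitely generated homotopy groups, and one of them is infinite if and only if its reduced rational cohomology is nonzero. In that case a group of odd degree is infinite, since otherwise the cohomology would be a nontrivial polynomial algebra. In particular, a closed manifold of positive dimension has an infinite homotopy group, as one sees from its universal cover when $\pi_1$ is finite.

In situation (I), the interior of $D$ is connected and is homotopy equivalent to $D$. We apply Theorem 3 there. If $\pi_1(D)$ is infinite, we realize a finite set of generators and their inverses, and obtain (a). If it is finite, the facts just recalled apply to the universal cover, and we obtain (b). Theorem 3 also shows that $X$ is nonempty.

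In situation (II), the system $\dot g=A(u)g$ on $G$ is controllable (ref. 12, chap. 6), so $X$ is again nonempty. The rank argument of Lemma 4 gives a regular process in $G$, because a smooth submanifold tangent to the fields is tangent to their brackets. Close this process to a regular loop $\lambda$ at the identity. Lemma 3, which does not use local controllability, gives processes $\lambda_h$ from the identity to $h$, continuous in $h$ near the identity.

We now add loops, a device familiar from the theory of locally convex curves.$^{16}$ Let $\gamma$ be a compact family of continuous loops at the identity. Put $g_j=\gamma(j/N)$, with $N$ large, and apply in succession the controls of the $\lambda_h$ with $h=g_jg_{j-1}^{-1}$. This gives a continuous family of closed processes. With trajectories rescaled to $s\in[0,1]$, the map

$$(t,s)\mapsto\lambda_{\gamma(t)g_{j-1}^{-1}}(s)\,g_{j-1},\qquad (j-1)/N\le t\le j/N,$$

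shows that the $j$th piece is homotopic to a translate of $\lambda$ followed by the $j$th piece of $\gamma$. The map $(t,s)\mapsto\lambda(s)\gamma(t)$ lets these translates slide along $\gamma$. As a family of paths, our family is therefore homotopic to $\lambda^N$ followed by $\gamma$.

For some odd $j$, an element of $\pi_j(G)$ has an image of infinite order in $\pi_j(\Sigma)$. Otherwise the rational homotopy groups of the stabilizer of $x$ would map onto those of $G$. By Hopf's theorem, a compact connected Lie group has rational homotopy only in odd degrees, and its dimension is $\sum_j j\operatorname{rank}\pi_j$. The stabilizer would thus have the dimension of $G$, contrary to $n\geq1$.

Project all loops to $\Sigma$ by $g\mapsto gx$. If the projection of $\lambda$ has infinite order, (a) holds. If not, replace $\lambda$ at the outset by a power whose projection is null-homotopic. The construction then gives (a) if $j=1$, and (b) if $j\ge3$.

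In every case, let $C$ be the greatest cost of the loops in (a) or (b).

*Step 2.* Let $\mathcal P$ be the space of continuous paths from $x$ to $y$ in $D$. It is an absolute neighborhood retract, so its components are open and its Čech and singular cohomologies agree. Classes on $\mathcal P$ pull back to the sets $X_b$. We show that one of them has its level in $(c,c+C]$.

Suppose that (a) holds. The compact set $X_c$ meets a finite, nonempty set of components of $\mathcal P$. Since $\pi_1(D,x)$ acts freely on the components, this set cannot be mapped into itself by all the loops in (a). Hence some component is met by $X_{c+C}$ but not by $X_c$. Its characteristic function is the required class.

Suppose that (b) holds. Let $\mathcal P_0$ be the component that contains the trajectory of some minimizer, and let $Y_b$ be the part of $X_b$ lying over $\mathcal P_0$. By the Cartan–Serre theorem,$^{8}$ the rational Hurewicz map of a connected loop space is injective. Hence there is a $\xi\in H^k(\mathcal P_0)$ whose pullback under concatenation $S^k\times\mathcal P_0\to\mathcal P_0$ is

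$$\iota\times1+1\times\xi,\qquad 0\ne\iota\in H^k(S^k).$$

Concatenation also maps $S^k\times Y_b$ into $Y_{b+C}$. It pulls $\xi^{j+1}$ back to

$$(j+1)\,\iota\times\xi^j+1\times\xi^{j+1}.$$

So if $\xi^j\ne0$ on $Y_b$, then $\xi^{j+1}\ne0$ on $Y_{b+C}$.

Extend each $\xi^j$ by zero outside $\mathcal P_0$, and let $c_j$ be its level. Then $c_0$ is the minimal cost, and $c_j\le c_{j+1}\le c_j+C$. A class of positive degree on a compact metric space is nilpotent, because it vanishes on the members of a finite open cover. Hence $c_j\to\infty$, and some $c_j$ lies in $(c,c+C]$.

In both cases Theorem 2 supplies the extremal.

*Step 3.* Suppose that there is no phase constraint. Let $\zeta$ be the class found in Step 2 and let $c^*$ be its level. Fix $c'$ with $0<c'<c^*$, and let $B$ be a small closed ball about $y$. Joining the points of $B$ to $y$ along radii, we regard $\zeta$ as a class on the processes from $x$ that end in $B$.

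Let $\chi$ be smooth and supported in the interior of $B$, with $0\le\chi\le1$ and $\chi(y)=1$. For $s\geq0$ let $X^s$ be the compact set of relaxed processes with

$$x(0)=x,\qquad x(T)\in B,\qquad J\le c'+s\chi(x(T)).$$

Since $\zeta$ vanishes on $X_{c'}$, it vanishes on $X^0$ if $B$ is small enough. It does not vanish on $X^{c^*-c'}$, which contains $X_{c^*}$. Let $s^*\in(0,c^*-c']$ be the least $s$ for which $\zeta\ne0$ on $X^s$.

Consider the problem with cost $J-s^*\chi(x(T))$ and constraints $x(0)=x$, $x(T)\in B$. Its sublevel set at $c'$ is $X^{s^*}$. Let $C^*$ be the compact set of its processes that have this new cost equal to $c'$ and end in the support of $\chi$.

If $C^*$ contained no stationary point, Lemma 2 would give a compact subset of $X^{s^*}\setminus C^*$ on which $\zeta\ne0$. That subset would lie in $X^s$ for some $s<s^*$, which is impossible. So $C^*$ contains an extremal of the new problem. For it $c'\le J\le c^*$, and hence $T>0$. Its terminal constraint is inactive, so $p(T)=\alpha_0s^*\chi'(x(T))$. If $\alpha_0$ were zero, then $p$ and all the multipliers would vanish. The extremal is therefore normal.

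Now let $c'\to c^*$ and shrink $B$ to $y$. A subsequence of these normal extremals converges to a process from $x$ to $y$ of cost $c^*$. Normalizing by $\alpha_0+|p(0)|=1$ and passing to the limit in the adjoint equation and in (3), we find that this process is an extremal. ∎

If $U$ is convex and $f$ and $f^0$ are affine in $u$, each $\nu(t)$ may be replaced by its barycenter, and the extremals are ordinary. If no extremal from $x$ to $y$ admits $\alpha_0=0$, they are all normal. When abnormal extremals do join $x$ to $y$, the first assertion of Theorem 4 can hold for trivial reasons, and the substance then lies in the second. This case cannot be dismissed as exceptional, since there are endpoint maps with no regular values.$^{13}$ We have not determined whether Theorem 4 holds for every controllable system on a closed manifold.

---

$^{1}$ Agrachev, A. A., F. Boarotto, and A. Lerario, "Homotopically invisible singular curves," *Calc. Var. Partial Differential Equations*, **56** (2017).

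$^{2}$ Boarotto, F., and A. Lerario, "Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry," *Comm. Anal. Geom.*, **25** (2017).

$^{3}$ Coron, J.-M., L. Deng, and X. Zhang, "A Palais-Smale type condition for optimal control problems," arXiv:2610.13070.

$^{4}$ Corvellec, J.-N., M. Degiovanni, and M. Marzocchi, "Deformation properties for continuous functionals and critical point theory," *Topol. Methods Nonlinear Anal.*, **1** (1993).

$^{5}$ Dold, A., "The fixed point transfer of fibre-preserving maps," *Math. Z.*, **148** (1976).

$^{6}$ Dominy, J., and H. Rabitz, "Dynamic homotopy and landscape dynamical set topology in quantum control," *J. Math. Phys.*, **53** (2012).

$^{7}$ Elekes, M., "Level sets of differentiable functions of two variables with non-vanishing gradient," *J. Math. Anal. Appl.*, **270** (2002).

$^{8}$ Félix, Y., S. Halperin, and J.-C. Thomas, *Rational Homotopy Theory* (Springer, 2001).

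$^{9}$ Ge, Z., "Horizontal path spaces and Carnot-Carathéodory metrics," *Pacific J. Math.*, **161** (1993).

$^{10}$ Grasse, K. A., "On the relation between small-time local controllability and normal self-reachability," *Math. Control Signals Systems*, **5** (1992).

$^{11}$ Halkin, H., and L. W. Neustadt, "General necessary conditions for optimization problems," *Proc. Natl. Acad. Sci. USA*, **56**, 1066 (1966).

$^{12}$ Jurdjevic, V., *Geometric Control Theory* (Cambridge University Press, 1997).

$^{13}$ Lerario, A., L. Rizzi, and D. Tiberio, "A sub-Riemannian endpoint map with no regular values," arXiv:2609.05991.

$^{14}$ Lusternik, L., and L. Schnirelmann, *Méthodes topologiques dans les problèmes variationnels* (Hermann, 1934). The deduction of (γ) from (1) is the cohomological form of their argument.

$^{15}$ Raptis, G., "On Serre microfibrations and a lemma of M. Weiss," *Glasgow Math. J.*, **59** (2017).

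$^{16}$ Saldanha, N. C., "The homotopy type of spaces of locally convex curves in the sphere," *Geom. Topol.*, **19** (2015).

$^{17}$ Sarychev, A. V., "On homotopy properties of the space of trajectories of a completely nonholonomic differential system," *Soviet Math. Dokl.*, **42** (1991).

$^{18}$ Schwarz, A. S., "Geodesic arcs on Riemannian manifolds," *Uspekhi Mat. Nauk*, **13**, no. 6 (1958). The use of the powers $\xi^j$ in §9 follows his argument for geodesics.

$^{19}$ Serre, J.-P., "Homologie singulière des espaces fibrés. Applications," *Ann. of Math.*, **54** (1951).

$^{20}$ Spanier, E. H., *Algebraic Topology* (McGraw-Hill, 1966).

$^{21}$ Sussmann, H. J., "Some properties of vector field systems that are not altered by small perturbations," *J. Differential Equations*, **20** (1976).

$^{22}$ Vakhrameev, S. A., "Morse theory and the Lyusternik-Shnirelman theory in geometric control theory," *J. Math. Sci.*, **71** (1994).

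$^{23}$ Warga, J., *Optimal Control of Differential and Functional Equations* (Academic Press, 1972).

$^{24}$ Weiss, M., "What does the classifying space of a category classify?" *Homology Homotopy Appl.*, **7** (2005), Lemma 2.2.
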